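\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\Box$\vskip 2ex}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\pinv}{^{\dagger}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\title{On the Markovian state spaces of linear stochastic models driven by non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal square spectral factors of a rational density are generated from a reference factor by flipping zeros and poles. All their states are Markovian in the wide sense. We determine which are Markovian in the strict sense when the reference model is regular, has unmixed poles and zeros, and is driven by an i.i.d.\ noise of finite variance having either a density or independent components. Pole flipping plays no role. A state is Markovian if and only if it determines, possibly nonlinearly, the reference state modulo a subspace attached to the independent Gaussian components of the noise. If the noise law is not singular, this means that zeros may be flipped only along those components. If there are no such components either, every finite-dimensional space of linear functionals of the signal that makes its past and future conditionally independent contains the reference state space. With binary noise this uniqueness can fail.
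\end{abstract}

\section{Introduction}
Let a stationary $m$-dimensional signal $\{y(t)\}$ be generated by
\begin{equation}\label{model}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bw(t)\\
y(t)=Cx(t)+Dw(t),
\end{array}\right.
\end{equation}
with $x(t)\in\R^n$ and $w$ an $m$-dimensional white noise of zero mean and identity covariance. Many other models of the same size produce the same signal. Ferrante and Picci \cite{FP} construct them from \eqref{model} by making two choices:

A. a \emph{state space}, that is, a set of zeros to be flipped, encoded by a solution $P$ of a Riccati equation;

B. a \emph{dynamics}, that is, a set of poles to be flipped, encoded by a solution $Q$ of a second Riccati equation.

These models are equivalent in the second-order sense: each state makes the past and the future of $y$ conditionally \emph{orthogonal} \cite{LP}. A state that summarizes all the dependence between past and future must make them conditionally \emph{independent}. For Gaussian noise the two requirements coincide. This paper addresses the following question: \emph{if $w$ is i.i.d.\ but not Gaussian, for which pairs $(P,Q)$ is the state still a state in the stronger sense?}

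We refer to \cite{LP,BF,FP} for the second-order theory and to \cite{vPvS} for conditional independence of $\sigma$-fields. It is known that an autoregression driven by i.i.d.\ noise is Markovian even when it is not causal, see \cite{RosBook,GJ}. This settles the case $P=0$. It is also known that a non-Gaussian linear process has, under mild conditions, essentially one representation with i.i.d.\ noise \cite{Findley,Cheng,CHT}. That does not answer the question, since pole flipping generally destroys the independence of the noise and yet, as we shall see, never destroys the Markov property. The Markov property of stable processes is studied in \cite{ACS}, and nonlinear prediction of linear processes in \cite{Kanter,SSW,RosBook}. We are not aware of an earlier classification of the strictly Markovian state spaces.

We work under the hypotheses of \cite{FP} on the model. The noise may have an arbitrary density, with no smoothness or positivity, or arbitrary independent components, or a discrete law (Assumption \ref{noise}). Its independent Gaussian components single out a subspace $\V\subseteq\R^n$, which is zero if there are none. Our results are as follows.
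\begin{enumerate}
\item Any function of finitely many linear functionals of $y$ that makes past and future conditionally independent determines $x(0)$ modulo $\V$ (Theorem \ref{least}).
\item For the states of the models $(P,Q)$ this condition is also sufficient, and it does not depend on $Q$. If the noise law is not singular, it reduces to $\im P\subseteq\V$ (Theorem \ref{main}).
\end{enumerate}
For instance, a scalar model with $n$ distinct real zeros has $2^n$ state spaces in this family. If the noise is neither Gaussian nor singular, exactly one is Markovian. Examples show that singular noise can make other state spaces Markovian, and that Assumption \ref{noise} cannot simply be omitted.

\section{Background on spectral factors and their state processes}
Throughout, \eqref{model} is a minimal realization of $W(z)=C(zI-A)\inv B+D$, and $W$ is a minimal spectral factor, meaning that $\Phi(z)=W(z)W(z\inv)\tp$ has McMillan degree $2n$. As in \cite{FP}, the matrix $D$ and the numerator matrix
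\[
\Gamma:=A-BH,\qquad H:=D\inv C,
\]
are nonsingular, and each of $A$ and $\Gamma$ is \emph{unmixed}: no product of two of its eigenvalues, equal or not, is $1$. In particular neither has eigenvalues on the unit circle.

All linear recursions are solved by their unique stationary solution. ``Function'' means Borel function, up to null sets, and $\xi\ci\zeta\mid\chi$ denotes conditional independence. We write $y^-=\{y(t)\}_{t<0}$ and $y^+=\{y(t)\}_{t\ge0}$, and likewise for other processes. The Hilbert space spanned by the components of $y$, or equivalently of $w$, is $\mathbf H$.

The inverse of \eqref{model} is
\begin{equation}\label{inverse}
\begin{aligned}
x(t+1)&=\Gamma x(t)+BD\inv y(t),\\
w(t)&=D\inv y(t)-Hx(t).
\end{aligned}
\end{equation}
Let $\Pi_s,\Pi_u$ be the spectral projections of $\Gamma$ for the eigenvalues inside and outside the unit circle. Then
\begin{equation}\label{split}
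\begin{aligned}
\Pi_sx(0)&=\textstyle\sum_{t<0}\Gamma^{-t-1}\Pi_sBD\inv y(t),\\
\Pi_ux(0)&=-\textstyle\sum_{t\ge0}\Gamma^{-t-1}\Pi_uBD\inv y(t).
\end{aligned}
\end{equation}
The two Riccati equations are
\begin{align}
P&=\Gamma P\Gamma\tp-\Gamma PH\tp(I+HPH\tp)\inv HP\Gamma\tp,\label{AREP}\\
Q&=A\tp QA-A\tp QB(I+B\tp QB)\inv B\tp QA,\label{AREQ}
\end{align}
and their solutions are understood to be symmetric. We take the following facts from \cite[Sects.~II and III]{FP}, omitting a normalization by constant orthogonal factors.

\begin{prop}\label{facts}
{\em
\begin{enumerate}
\item The map $P\mapsto\im P$ is a bijection from the solutions of \eqref{AREP} to the $\Gamma$-invariant subspaces. With
\begin{align*}
D_P&:=(DD\tp+CPC\tp)^{1/2},\\
B_P&:=(BD\tp+APC\tp)D_P\inv,
\end{align*}
$(A,B_P,C,D_P)$ realizes a minimal spectral factor $W_P$. Its numerator matrix $\Gamma_P$ has the eigenvalues of $\Gamma$, with those of $\Gamma|_{\im P}$ replaced by their reciprocals.
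\item If $P_+$ is the nonsingular solution of \eqref{AREP} and $\Pi:=PP\pinv$, then $P\pinv=\Pi P_+\inv\Pi$.
\item Let $Q$ solve \eqref{AREQ}, $\Delta:=I+B\tp QB$ and $F:=\Delta\inv B\tp QA$. Then
\[
(A-BF,\ B\Delta^{-1/2},\ C-DF,\ D\Delta^{-1/2})
\]
realizes a minimal spectral factor $W_Q$ with numerator matrix $\Gamma$.
\item Equation \eqref{AREP} written for $W_Q$ has a unique solution $P_Q$ with $\ker P_Q=\ker P$, namely $P_Q=[\Pi Q\Pi+P\pinv]\pinv$.
\end{enumerate}}
\end{prop}

Applying the first item to $W_Q$ and $P_Q$ gives the factor $W_{P,Q}$. Let $w_P:=W_P\inv y$ be the white noise of the model $W_P$, and let $x_P$ and $x_{P,Q}$ be the states of the above realizations of $W_P$ and $W_{P,Q}$ when their output is $y$. All these can be expressed through one adjoint process $\eta$, defined by
\begin{equation}\label{eta}
\eta(t)=\Gamma\tp\eta(t+1)+H\tp w(t).
\end{equation}
The next lemma puts in coordinates some facts of the geometric theory of \cite{LP}.

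\begin{lem}\label{states}
{\em The $2n$ components of $x(0)$ and $\eta(0)$ are linearly independent in $\mathbf H$. The matrix $I+PQ$ is nonsingular, and
\begin{gather}
x_P=x-P\eta,\qquad D_Pw_P=D(w+HP\eta),\label{xP}\\
x_{P,Q}=(I+PQ)\inv x_P.\label{xPQ}
\end{gather}}
\end{lem}
\pf
Equations \eqref{inverse} and \eqref{eta}, with input $y$ and output $D^{-\top}(w(t)-B\tp\eta(t+1))$, form a realization of $\Phi\inv$ of dimension $2n$. It is minimal, hence reachable. Since $\Phi>0$ on the unit circle, its state has nonsingular covariance.

Define $x_P,w_P$ by \eqref{xP}. Clearly $y=Cx_P+D_Pw_P$. With $R:=I+HPH\tp$ we have $B_PD_P\inv D=B+\Gamma PH\tp R\inv$ and
\[
w(t)+HP\eta(t)=Rw(t)+HP\Gamma\tp\eta(t+1).
\]
Hence $Ax_P(t)+B_Pw_P(t)$ equals
\[
x(t+1)-\Gamma(P-PH\tp R\inv HP)\Gamma\tp\eta(t+1),
\]
which is $x_P(t+1)$ by \eqref{AREP}. This proves \eqref{xP}.

The model $W_Q$ has state $x$ and noise $\Delta^{1/2}(w+Fx)$. By \eqref{AREQ}, the forcing term in its equation \eqref{eta} is
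\begin{multline*}
(H-F)\tp\Delta\,(w(t)+Fx(t))\\
=H\tp w(t)+Qx(t)-\Gamma\tp Qx(t+1).
\end{multline*}
Its adjoint process is therefore $\eta+Qx$, and $x_{P,Q}=x-P_Q(\eta+Qx)$. Multiplying $P_Q\pinv=\Pi Q\Pi+P\pinv$ by $P$ on the left and $P_Q$ on the right gives $(I+PQ)P_Q=P$. Thus $(I+PQ)(I-P_QQ)=I$ and $(I+PQ)x_{P,Q}=x-P\eta$.
\eop

\begin{defn}
{\em A random vector $\chi$ is \emph{splitting} if $y^-\ci y^+\mid\chi$. A finite-dimensional subspace of $\mathbf H$ is splitting if a basis of it is. A process $\chi$, jointly stationary with $y$, is a \emph{Markovian state} if
\[
\big(y^-,\{\chi(t)\}_{t\le0}\big)\ci\big(y^+,\{\chi(t)\}_{t\ge0}\big)\mid\chi(0).
\]}
\end{defn}

Both terms are used in this strict sense from now on. The following fact is known \cite{RosBook,GJ}; we include a proof that needs no densities.

\begin{lem}\label{markov}
{\em Let $v$ be i.i.d.\ with finite variance and let $\chi(t+1)=M\chi(t)+Gv(t)$, where $M$ has no eigenvalues on the unit circle. If $y(t)$ is a fixed linear function of $(\chi(t),v(t))$, then $\chi$ is a Markovian state.}
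\end{lem}
\pf
The stable part of $\chi(0)$ is a function of $v^-$ and the antistable part is a function of $v^+$. As $v^-$ and $v^+$ are independent, $v^-\ci v^+\mid\chi(0)$. Finally, $\chi(t)$ is a function of $(\chi(0),v^-)$ for $t\le0$ and of $(\chi(0),v^+)$ for $t\ge0$.
\eop

\section{Shifting an independent noise}
By \eqref{inverse}, two trajectories with the same past output have past noises that differ by an exponentially decaying sequence. This section studies what such a shift implies for an i.i.d.\ sequence. The shift is random and may depend on the sequence itself.

The first lemma is needed only for noise without a density. Its proof goes through entropy, whose relevance to nonlinear prediction was recognized in \cite{Kanter,SSW}.

\begin{lem}\label{density}
{\em Let $\{\xi_j\}_{j\ge1}$ and $\{\xi'_j\}_{j\ge1}$ be defined on one probability space, each being a sequence of independent copies of a real variable $\xi$ of finite variance. Suppose that
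\[
\xi'_j-\xi_j=c\tp\Lambda^j\delta,
\]
where $c$ is a constant vector, $\Lambda$ is a constant nonsingular matrix of spectral radius less than $1$, and $\delta$ is a random vector. If $\xi$ has no density, then $\xi'_j=\xi_j$ a.s.\ for all $j$.}
\end{lem}
\pf
Restrict to the smallest $\Lambda$-invariant subspace containing $\delta$ a.s., and identify it with $\R^k$ in such a way that $\|\Lambda\|<1$. Assuming that $c\neq0$ on this space, we show that $\xi$ has a density.

Let $\kappa$ be a large constant, to be chosen below, and write $\kappa(\Lambda^j)\tp c=\sigma_jn_j$ with $\sigma_j>0$ and $|n_j|=1$. Then
\begin{equation}\label{ratio}
\|\Lambda\inv\|\inv\le\sigma_{j+1}/\sigma_j\le\|\Lambda\|.
\end{equation}
Let $N$ be standard Gaussian and independent of $\xi$, and set
\[
Y_j:=\xi+\sigma_jN,\qquad\theta_j:=\|\E[N\mid Y_j]\|_2\le1.
\]
We shall prove that $\sum\theta_j^2<\infty$. Choose $\phi_j$ with $\|\phi_j(Y_j)\|_2\le1$ and $\E[N\phi_j(Y_j)]=\theta_j$. With $e(s,N):=e^{sN-s^2/2}$, put
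\[
f_j(s):=\E\,\phi_j(Y_j+\sigma_js)=\E[\phi_j(Y_j)e(s,N)].
\]
We claim that, for a constant $K$ depending only on $\Lambda$,
\begin{equation}\label{taylor}
f_j'(0)=\theta_j,\qquad|f_j''(s)|\le K\theta_{j+1}\quad(|s|\le1).
\end{equation}
The equality is clear. For the bound, write $\sigma_jN=\sigma_{j+1}N_1+\tau N_2$ with $N_1,N_2$ independent standard Gaussians. The ratios $\alpha=\sigma_j/\sigma_{j+1}$ and $\beta=\sigma_j/\tau$ are bounded by \eqref{ratio}, and
\[
f_j(r+s)=\E[\phi_j(Y_j)\,e(\alpha r,N_1)\,e(\beta s,N_2)].
\]
Differentiating in $r$ at $0$ and then in $s$ gives
\[
f_j''(s)=\alpha\beta\,\E[\phi_j(Y_j)\,N_1\,(N_2-\beta s)\,e(\beta s,N_2)].
\]
The factor $N_1$ may be replaced by $\E[N_1\mid\xi+\sigma_{j+1}N_1]$, which has norm $\theta_{j+1}$ and is independent of $N_2$. The Cauchy--Schwarz inequality yields \eqref{taylor}.

By the minimality of $\R^k$, this space is spanned by the vectors $\E[1_\Omega\Lambda^i\delta]$, where $i\ge0$ and $\Omega$ is an event on which $\delta$ is bounded. Fix $k$ pairs $(\Omega,i)$ giving a basis. Take $\kappa$ so large that, for each pair, $\zeta:=\Lambda^i\delta/\kappa$ satisfies $|\zeta|\le1$ on $\Omega$. Note that $\xi'_{j+i}-\xi_{j+i}=\sigma_jn_j\tp\zeta$. Let $Z$ be a standard Gaussian vector in $\R^k$, independent of everything else. Translating $Z$ by $\zeta$ gives
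\begin{multline}\label{CM}
\E[1_\Omega\,\phi_j(\xi'_{j+i}+\sigma_jn_j\tp Z)]\\
=\E[1_\Omega\,e^{\zeta\tp Z-|\zeta|^2/2}\,\phi_j(\xi_{j+i}+\sigma_jn_j\tp Z)].
\end{multline}
The two variables $\phi_j(\cdots)$ have the same conditional mean $\psi_j(Z)$ given $Z$. On either side, the differences $\phi_j(\cdots)-\psi_j(Z)$, $j\ge1$, are mutually orthogonal and have norm at most $1$. The factor multiplying them is square integrable and does not depend on $j$. By Bessel's inequality, replacing $\phi_j(\cdots)$ by $\psi_j(Z)$ changes each side of \eqref{CM} by a square-summable sequence. Therefore
\[
\epsilon_j:=\E\big[1_\Omega\big(f_j(n_j\tp\zeta)-f_j(0)\big)\big]
\]
is square summable. By \eqref{taylor},
\[
\theta_j\,\big|n_j\tp\E[1_\Omega\Lambda^i\delta]\big|\le\kappa|\epsilon_j|+\frac{K\theta_{j+1}}{2\kappa}\,\E[1_\Omega|\Lambda^i\delta|^2].
\]
Summing over the $k$ pairs, we get $\theta_j\le\epsilon'_j+(K'/\kappa)\theta_{j+1}$, with $\epsilon'$ square summable and $K'$ independent of $\kappa$. Take $\kappa\ge2K'$. As $\theta$ is bounded, iteration gives $\theta_j\le\sum_{r\ge0}2^{-r}\epsilon'_{j+r}$, so $\sum\theta_j^2<\infty$.

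The Fisher information of $Y_j$ is $\theta_j^2/\sigma_j^2$. By de Bruijn's identity \cite{Barron}, the derivative in $t$ of the differential entropy ${\rm h}(\xi+\sqrt t\,N)$ is half the Fisher information, which is nonincreasing in $t$. Hence
\[
{\rm h}(Y_j)-{\rm h}(Y_{j+1})\le\tfrac12\|\Lambda\inv\|^2\theta_{j+1}^2,
\]
and ${\rm h}(Y_j)$ is bounded below. The relative entropies of the $Y_j$ with respect to the standard Gaussian law are then bounded. By lower semicontinuity that of $\xi$ is finite, so $\xi$ has a density.
\eop

Consider now a random vector $\xi$ with zero mean, identity covariance and characteristic function $\varphi$. Its \emph{Gaussian subspace} is
\begin{equation}\label{gauss}
\G(\xi):=\{u:\ \partial_u\varphi(s)=-(u\tp s)\varphi(s)\ \text{for all }s\}.
\end{equation}
This is Stein's characterization of the normal law, imposed in the direction $u$. It says that $e^{|s|^2/2}\varphi(s)$ is constant along $u$. Thus $\G(\xi)$ is the largest subspace on which the orthogonal projection of $\xi$ is Gaussian and independent of the complementary projection.

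\begin{lem}\label{tilt}
{\em Let $\xi$ be as above, with a density $p$. Suppose that $a_j\to0$ and that, for some $\alpha_j,\beta_j$ and radii $r_j\to\infty$,
\begin{equation}\label{tilteq}
p(v+a_j)=e^{\alpha_j+\beta_j\tp v}p(v)\quad\text{for a.e. }|v|\le r_j.
\end{equation}
Then $a_j\in\G(\xi)$ for all large $j$.}
\end{lem}
\pf
Translation by a vector of $\G(\xi)$ multiplies $p$ by the exponential of an affine function. So we may assume that $a_j\perp\G(\xi)$ and, for a contradiction, that $a_j\ne0$ for all $j$. Since $p(\cdot+a_j)\to p$ in $L^1$, the functions $\alpha_j+\beta_j\tp v$ tend to $0$ in measure on a set of positive measure. Hence $\epsilon_j:=|(a_j,\alpha_j,\beta_j)|\to0$. Along a subsequence $(a_j,\alpha_j,\beta_j)/\epsilon_j$ tends to a unit vector $(u,\alpha,\beta)$, with $u\perp\G(\xi)$.

Subtract $p$ from \eqref{tilteq} and divide by $\epsilon_j$. In the limit, $\partial_up=(\alpha+\beta\tp v)p$ as distributions, that is,
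\[
-i(u\tp s)\varphi(s)=\alpha\varphi(s)-i\,\partial_\beta\varphi(s).
\]
Evaluating at $s=0$ gives $\alpha=0$, and differentiating at $s=0$ gives $\beta=-u$. Then $u\in\G(\xi)$, so $(u,\alpha,\beta)=0$, a contradiction.
\eop

The next lemma derives \eqref{tilteq} from an invariance of conditional laws. Reducing an independence property to a functional equation is the classical method of the Darmois--Skitovich theorem \cite{KLR}. The additional point here is that a fixed finite set of variables can compensate for large changes of any remote one. This makes assumptions on the support of $p$ unnecessary.

\begin{lem}\label{fibre}
{\em Let $\xi$ be as in Lemma \ref{tilt}. Let each of $\{\xi_j\}_{j\ge1}$ and $\{\xi'_j\}_{j\ge1}$ be a sequence of independent copies of $\xi$, with $a_j:=\xi'_j-\xi_j\to0$ a.s. Let $L_j$ be constant matrices of one size with $\sum\|L_j\|^2<\infty$. For a finite set $J$ write $\xi_J=\{\xi_j\}_{j\in J}$ and $T_J=\sum_{j\in J}L_j\xi_j$, and likewise $\xi'_J,T'_J,a_J$. Suppose that for every $J$ there is a $\sigma$-field $\mathcal C_J$ such that $a_J$ is $\mathcal C_J$-measurable and
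\begin{equation}\label{cond}
\begin{aligned}
\Law(\xi_J\mid\mathcal C_J)&=\Law(\xi_J\mid T_J),\\
\Law(\xi'_J\mid\mathcal C_J)&=\Law(\xi'_J\mid T'_J).
\end{aligned}
\end{equation}
Then, almost surely, $a_j\in\G(\xi)$ for all large $j$.}
\end{lem}
\pf
Let $\mathcal D_J:=\{d:\sum_{j\in J}L_jd_j=0\}$. Given $T_J$, the law of $\xi_J$ has density proportional to $\prod p(v_j)$ on the affine space $\xi_J+\mathcal D_J$. The second law in \eqref{cond} is the translate of the first by $a_J$. So, almost surely, for every $J$ there is $c_J\in(0,\infty)$ such that
\begin{equation}\label{prod}
\prod_{j\in J}p(\xi'_j+d_j)=c_J\prod_{j\in J}p(\xi_j+d_j)
\end{equation}
for Lebesgue-almost every $d\in\mathcal D_J$.

The subspaces $\sum_{j\ge l}\im L_j$ decrease with $l$, so they equal a fixed $\mathcal R$ for $l\ge l_0$. If $\mathcal R=0$, then \eqref{prod} with $J=\{j\}$, $j\geq l_0$, is already of the form \eqref{tilteq}. Otherwise choose six disjoint finite sets of indices $j\ge l_0$, on each of which the $\im L_j$ span $\mathcal R$. Join them in pairs to form $J_1,J_2,J_3$.

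The density $g_i$ of $T_{J_i}$ on $\mathcal R$ is a convolution of two densities. It is therefore an increasing limit of continuous functions, and so is lower semicontinuous. Almost surely $g_i(T_{J_i})>0$ and $g_i(T'_{J_i})>0$. Also $L_j\xi_j\to0$ a.s., because $\sum\E|L_j\xi_j|^2<\infty$. Fix a sample point at which these properties, \eqref{prod} and $a_j\to0$ hold. The functions
\[
q_i(s):=g_i(T_{J_i}+s),\qquad q'_i(s):=g_i(T'_{J_i}+s)
\]
are positive near $0$ and finite a.e. Put $\rho_i:=\log(q'_i/q_i)$ near $0$.

Take $J=J_1\cup J_2\cup J_3$ and integrate \eqref{prod} over those $d$ for which the three partial sums $\sum_{J_i}L_jd_j$ are $s$, $r$ and $-s-r$. For a.e.\ small $(s,r)$ we obtain
\[
\rho_1(s)+\rho_2(r)+\rho_3(-s-r)=\log c_J.
\]
This is Pexider's equation. For each small $h$ it gives
\[
\rho_1(s+h)-\rho_1(s)=\rho_2(r+h)-\rho_2(r)
\]
for a.e.\ small $(s,r)$, so both sides are a.e.\ equal to a function of $h$ alone. That function is measurable and locally additive, hence of the form $\lambda\tp h$. It follows that $\rho_1(s)-\lambda\tp s$ and $\rho_2(s)-\lambda\tp s$ are a.e.\ constant on some ball $|s|<2\epsilon$.

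Now take $J=J_1\cup J_2\cup\{j\}$ with $j$ large. The same integration gives, for a.e.\ $(s,d)$,
\begin{multline*}
q'_1(s)\,q'_2(-s-L_jd)\,p(\xi'_j+d)\\
=c_J\,q_1(s)\,q_2(-s-L_jd)\,p(\xi_j+d).
\end{multline*}
Restricting to $|s|<\epsilon$, we find a constant $c'_j>0$ with
\[
p(\xi_j+a_j+d)=c'_j\,e^{\lambda\tp L_jd}\,p(\xi_j+d)
\]
for a.e.\ $d$ such that $|L_jd|<\epsilon$. Put $v=\xi_j+d$. Since $L_j\to0$ and $L_j\xi_j\to0$, the admissible $v$ include balls about the origin whose radii tend to infinity. Lemma \ref{tilt} applies.
\eop

\section{Selecting the state space}
From now on $w$ is i.i.d., with zero mean and identity covariance.

\begin{ass}\label{noise}
{\em In some orthonormal basis, $w(t)$ consists of two independent blocks $w^a(t)$ and $w^s(t)$, either of which may be empty. The block $w^a(t)$ has a density, and no component of $w^s(t)$ has a density.}
\end{ass}

This holds if $w(t)$ has a density, if it is discrete, or if it has independent components. In particular it is no restriction when $m=1$. Put $\G:=\G(w(0))$ and
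\[
\V:=\{v\in\R^n:\ H\Gamma^kv\in\G\ \text{for all }k\ge0\}.
\]
This is the largest $\Gamma$-invariant subspace that $H$ maps into $\G$. For Gaussian noise $\V=\R^n$. If $\G=0$ then $\V=0$, because $(H,\Gamma)$ is observable.

Our first theorem applies to any candidate state built from finitely many linear functionals of the signal, rational or not.

\begin{thm}\label{least}
{\em Let Assumption \ref{noise} hold.
\begin{enumerate}
\item Let $S$ be a finite vector of elements of $\mathbf H$, and let $\chi$ be a random vector with $\chi\ci w\mid S$, for instance a function of $S$. If $\chi$ is splitting, then $\ell\tp x(0)$ is a function of $\chi$ for every $\ell\perp\V$.
\item If the law of $w(0)$ is not singular with respect to Lebesgue measure, then every finite-dimensional splitting subspace of $\mathbf H$ contains $\{\ell\tp x(0):\ell\perp\V\}$.
\end{enumerate}}
\end{thm}
\pf
1) Append $x(0)$ to $S$, which preserves the hypothesis, and write $S=\sum_tL_tw(t)$ with $\sum\|L_t\|^2<\infty$. On an extension of the probability space, let $w'$ be a copy of $w$ that is conditionally independent of $w$, with the same conditional law, given $(y^-,\chi)$. Primes denote quantities computed from $w'$. Then $w'$ is i.i.d., the pair $(w,w')$ is exchangeable, and $y'^-=y^-$.

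Set $\delta:=x'(0)-x(0)$. By \eqref{split} we have $\delta\in\im\Pi_u$, and by \eqref{inverse}
\begin{equation}\label{shift}
w'(t)-w(t)=-H\Gamma^t\delta,\qquad t<0.
\end{equation}
Apply Lemma \ref{density} to each component of $w^s$, with $\Lambda$ the restriction of $\Gamma\inv$ to $\im\Pi_u$. It shows that the shift \eqref{shift} affects only the block $w^a$.

Since $\chi$ is splitting,
\[
\Law(y'^+\mid w,\chi)=\Law(y^+\mid y^-,\chi)=\Law(y^+\mid\chi).
\]
Together with $\chi\ci w\mid S$, this gives $y'^+\ci w\mid S$. By \eqref{split} and \eqref{inverse}, $\delta$ and $w'^+$ are functions of $(x(0),y'^+)$. Hence, using exchangeability for the second relation,
\begin{equation}\label{key}
(\delta,w'^+)\ci w\mid S,\qquad(\delta,w^+)\ci w'\mid S'.
\end{equation}

Let $J$ be a finite set of negative times, and let $T_J$ be the contribution to $S$ of $w^a_J=\{w^a(t)\}_{t\in J}$. Let $\mathcal B_J$ be generated by $T_J$ and by all the coordinates of $w$ other than $w^a_J$. Define $\mathcal B'_J$ in the same way from $w'$. By \eqref{shift},
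\[
\mathcal C_J:=\mathcal B_J\vee\sigma(\delta,w'^+)=\mathcal B'_J\vee\sigma(\delta,w^+).
\]
As $\sigma(S)\subseteq\mathcal B_J\subseteq\sigma(w)$, relation \eqref{key} gives
\[
\Law(w^a_J\mid\mathcal C_J)=\Law(w^a_J\mid\mathcal B_J)=\Law(w^a_J\mid T_J).
\]
The last equality holds because $w^a_J$ is independent of the other coordinates. The same is true with primes. So Lemma \ref{fibre} applies to $\xi_j=w^a(-j)$.

Since $\G(w^a(0))\times\{0\}\subseteq\G$, we conclude that a.s.\ $H\Gamma^t\delta\in\G$ for all sufficiently negative $t$. By the Cayley--Hamilton theorem this extends to all $t$, so $\delta\in\V$. For $\ell\perp\V$ the variable $\ell\tp x(0)$ thus coincides with its conditionally independent copy. It is therefore a function of $(y^-,\chi)$.

Now repeat the argument conditioning on $(y^+,\chi)$. This time $\delta\in\im\Pi_s$, formula \eqref{shift} holds for $t\ge0$, and $\Lambda$ is the restriction of $\Gamma$ to $\im\Pi_s$. As $\Gamma$ is nonsingular, \eqref{inverse} can be run backwards, so $\delta$ and $w'^-$ are functions of $(x(0),y'^-)$. The rest is unchanged, and $\ell\tp x(0)$ is a function of $(y^+,\chi)$ as well. It is then conditionally independent of itself given $\chi$, that is, a function of $\chi$.

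2) Let $\mathbf X$ be such a subspace and suppose that $\ell\tp x(0)\notin\mathbf X$ for some $\ell\perp\V$. A basis of $\mathbf X$, together with $\ell\tp x(0)$, forms a vector $\sum_tK_tw(t)$ with linearly independent components. Some finite partial sum is then the image of finitely many $w(t)$ under a surjective linear map, so its law has a nonzero absolutely continuous part. Adding the independent remainder preserves this property. But by 1) the law of the vector is carried by the graph of a function, which is a Lebesgue null set.
\eop

We can now answer the question of the Introduction.

\begin{thm}\label{main}
{\em Let Assumption \ref{noise} hold, and let $P,Q$ solve \eqref{AREP} and \eqref{AREQ}. The following are equivalent:
\begin{itemize}
\item[(a)] $x_{P,Q}$ is a Markovian state;
\item[(b)] $x_{P,Q}(0)$ is splitting;
\item[(c)] $x(0)$ modulo $\V$ is a function of $x_P(0)$.
\end{itemize}
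If the law of $w(0)$ is not singular, they are also equivalent to each of:
\begin{itemize}
\item[(d)] $\im P\subseteq\V$, that is, the columns of $D\inv CP$ lie in $\G$;
\item[(e)] the noise $w_P$ is i.i.d.
\end{itemize}}
\end{thm}
\pf
By \eqref{xPQ} we may take $Q=0$. The two forms of (d) agree because $\im P$ is $\Gamma$-invariant. The implication (a)$\Rightarrow$(b) is trivial, (b)$\Rightarrow$(c) is Theorem \ref{least}, and (e)$\Rightarrow$(a) is Lemma \ref{markov}.

(d)$\Rightarrow$(e), for any noise law. Let $v\in\V$. By \eqref{eta}, $v\tp\eta(t)$ is a sum of terms $\pm(H\Gamma^k\Pi_\bullet v)\tp w(t+k)$, where $\Pi_\bullet$ is $\Pi_s$ or $\Pi_u$. These coefficient vectors lie in $\G$, because $\V$ is invariant under $\Gamma^{\pm1}$ and $\Pi_\bullet$. So $HP\eta$ takes values in $\G$ and is a linear function of the projection of $w$ on $\G$. By \eqref{xP} the process $w+HP\eta$ is serially uncorrelated. Its projection on $\G$ is a Gaussian process, hence i.i.d. Its projection on $\G^\perp$ is that of $w$, which is i.i.d.\ and independent of the former. Thus $w_P$ is i.i.d.

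(c)$\Rightarrow$(a). Let $P_1$ be the solution of \eqref{AREP} with $\im P_1=\im P\cap\V$. We have just seen that $w_{P_1}$ is i.i.d. Moreover
\begin{align*}
y(t)&=Cx_{P_1}(t)+D_{P_1}w_{P_1}(t),\\
x_{P_1}(t+1)&=Ax_{P_1}(t)+B_{P_1}w_{P_1}(t),\\
x_P(t+1)&=\Gamma_Px_P(t)+B_PD_P\inv y(t).
\end{align*}
Neither $A$ nor $\Gamma_P$ has eigenvalues on the unit circle, so the pair $(x_{P_1},x_P)$ is a Markovian state by Lemma \ref{markov}. It remains to show that $x_{P_1}(0)$ is a function of $x_P(0)$.

Item 2 of Proposition \ref{facts} gives $P_1P_+\inv P=P_1=P_1P_+\inv P_1$. Hence
\[
x_{P_1}-x_P=(P-P_1)\eta=(I-P_1P_+\inv)P\eta,
\]
and $I-P_1P_+\inv$ vanishes on $\im P_1$. By (c), $x_P(0)$ determines $P\eta(0)=x(0)-x_P(0)$ modulo $\V$. As this vector lies in $\im P$, it is determined modulo $\im P_1$, which suffices.

(b)$\Rightarrow$(d), if the law is not singular. Let $\ell\perp\V$. By Theorem \ref{least}, $\ell\tp x(0)=k\tp(x(0)-P\eta(0))$ for some $k\in\R^n$. The linear independence in Lemma \ref{states} forces $k=\ell$ and $P\ell=0$. So $\V^\perp\subseteq\ker P$, which is (d).
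\eop

Theorem \ref{least} also decides when a finite bank of linear filters retains all that the past says about the future. Let $\mathbf H^-$ be the closed linear span of the components of $y^-$.

\begin{cor}\label{pred}
{\em Let Assumption \ref{noise} hold and let the law of $w(0)$ be not singular. The conditional law of $y^+$ given $y^-$ is a function of finitely many elements of $\mathbf H^-$ if and only if $\im\Pi_u\subseteq\V$. When $\G=0$, this means that all the zeros of $W$ lie inside the unit circle.}
\end{cor}
\pf
Such elements span a splitting subspace, so $\ell\tp x(0)\in\mathbf H^-$ for all $\ell\perp\V$. Since $\Phi$ and $\Phi\inv$ are bounded on the unit circle, the components of the $y(t)$ form a Riesz basis of $\mathbf H$. Then \eqref{split} gives $\ell\tp\Gamma^{-t-1}\Pi_uB=0$ for $t\ge0$, and reachability of $(\Gamma,B)$ gives $\ell\perp\im\Pi_u$.

Conversely, let $\im\Pi_u\subseteq\V$ and take $P$ with $\im P=\im\Pi_u$. Then $\Gamma_P$ is stable, so the components of $x_P(0)$ lie in $\mathbf H^-$. By Theorem \ref{main}, $x_P(0)$ is splitting.
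\eop

\section{Two examples with singular noise}
The first example shows that (c) cannot in general be replaced by (d). Let
\begin{equation}\label{MA}
y(t)=w(t)-b\inv w(t-1),\qquad0<b<1,
\end{equation}
with state $x(t)=w(t-1)$. The nonzero solution of \eqref{AREP} is $P=1-b^2$, and
\begin{align*}
\eta(t)&=\textstyle\sum_{j\ge0}b^jw(t-1-j),\\
x_P(0)&=b^2w(-1)-b(1-b^2)\eta(-1).
\end{align*}
Let $w(t)=\pm1$ with equal probabilities, so that $\V=0$. The law $\nu_b$ of $\eta(t)$ is a Bernoulli convolution. By Theorem \ref{main}, \emph{$x_P$ is a Markovian state if and only if $\nu_b$ is singular with respect to its translate by $2b/(1-b^2)$.}

For $b<1/3$ this is the case. Indeed, suppose that two sign sequences satisfy
\[
\textstyle\sum_{j\ge0}\frac12(\omega_j-\omega'_j)b^j=b+b^3+b^5+\cdots.
\]
Expansions in powers of $b$ with digits $0,\pm1$ are unique, so $\omega_j=1$ for all odd $j$, an event of probability zero. Both state spaces of \eqref{MA} are therefore Markovian, although $\G=0$.

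On the other hand, $\nu_b$ is equivalent to Lebesgue measure on an interval of length $2/(1-b)$ for $b=1/2$, where it is uniform, and for almost every $b\in(1/2,1)$ by \cite{Sol,MS}. This length exceeds $2b/(1-b^2)$, so for these $b$ the state $x_P$ is not Markovian.

The second example shows that Assumption \ref{noise} cannot be dropped. Let $w_2$ be uniform on $\{0,\pm\sqrt{3/2}\}$ and let $w_1=Z+w_2^2-1$, where $Z$ is an independent Gaussian white noise of variance $1/2$. Then $w=(w_1,w_2)$ is normalized. Its Gaussian subspace is zero, because $w_2$ is discrete and $w_1$ is not independent of $w_2$. Let $y_1$ be given by \eqref{MA} with noise $w_1$ and $b=1/2$, and let
\[
x_2(t+1)=\tfrac14x_2(t)+w_2(t),\qquad y_2=x_2+w_2.
\]
Take $P={\rm diag}(3/4,0)$. Let $y^Z$ and $x^Z_P$ be the output and the flipped state of \eqref{MA} driven by $Z$. The variable $x_2(0)$ determines $w_2^-$, so $x_P(0)$ generates the same $\sigma$-field as $(x^Z_P(0),w_2^-)$. Being Gaussian, the past and future of $y^Z$ are conditionally independent given $x^Z_P(0)$, and $Z$ is independent of $w_2$. Hence $x_P(0)$ is splitting. Yet it does not determine $Z(-1)$, and so does not determine $x_1(0)=w_1(-1)$.

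\section*{Conclusion}
For the models of \cite{FP} driven by an i.i.d.\ noise satisfying Assumption \ref{noise}, we have determined which state spaces are Markovian in the strict sense. The choice of the dynamics remains free, whereas a state is Markovian exactly when it determines the reference state modulo $\V$. If the noise law is not singular and has no independent Gaussian component, the reference state space is the least finite-dimensional splitting subspace of $\mathbf H$. We have not classified the Markovian states for vector noises outside Assumption \ref{noise}, where the last example shows that the answer is different.

\end{document}
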